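# Bidirectional Inference Counts Beyond Forests and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary restricted Boltzmann machine determines two conditional maximum-a-posteriori maps, one in each direction, from a single set of weights. Ferudun counted the tie-free pairs of maps on forests and on even cycles. We determine this count $\mathcal B$ up to a factor $1+o(1)$ for the fully connected machine $K_{m,n}$ whenever both layers grow, at arbitrary relative speeds. The answer is one coefficient of an explicit polynomial. For equal layers it gives $\mathcal B(K_{n,n})\sim 2\binom{n2^{n+1}}{n^2+2n-1}$. For every graph, $\log_2\mathcal B$ equals $\sum_e(\Delta_e-\log_2\Delta_e)$ up to an error linear in the number of vertices and edges, where $\Delta_e$ is the larger degree at the ends of the edge $e$. We also extend the exact results. We characterize the realizable pairs on all graphs with vertex-disjoint cycles, and compute $\mathcal B$ in polynomial time when the degrees and the cycle ranks of the bridgeless components are bounded.

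## 1 The counting problem

Let $G=(V\sqcup H,E)$ be a finite simple bipartite graph with labeled vertices, and write $d_u$ for the degree of $u$. Give each vertex a real bias $b_u$ and each edge a real weight $w_{uv}=w_{vu}$. In the binary restricted Boltzmann machine (RBM) with these parameters, the most probable state of $u$ given its neighbors is

$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{v\in N(u)}w_{uv}z_v>0\Big\},\qquad z\in\{0,1\}^{N(u)}. \tag{1}$$

We exclude parameters for which one of these forms vanishes at some input. Following Ferudun [7], let $\mathcal B(G)$ be the number of distinct tuples $(f_u)_{u\in V\sqcup H}$.

If only the hidden functions are recorded, the count is $\prod_{u\in H}T(d_u)$, where $T(d)$ is the number of threshold functions of $d$ inputs [4]. Zuev [17], using a theorem of Odlyzko [10], showed that $\log_2T(d)\sim d^2$. Kahn, Komlós and Szemerédi [9] determined this logarithm to within $O(d)$. Xie [15, Theorem 1], who also discusses an earlier claim of Irmatov, recently proved

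$$T(d)=2\binom{2^d-1}{d}\big(1+O(d^{-99})\big). \tag{2}$$

Baldi and Vershynin [1] estimated the logarithms of related counts for fully recurrent and layered networks.

Shared weights destroy the product structure. Ferudun [7] showed that on a forest the only obstruction is a disagreement of signs along an edge, and deduced exact counts for forests and even cycles. Graphs with both cycles and larger degrees were left open, among them the usual fully connected RBM. We know of no later result on $\mathcal B(G)$. Our main result, Theorem 1, gives $\mathcal B(K_{m,n})$ up to a factor $1+o(1)$ as $\min(m,n)\to\infty$. Theorem 9 estimates $\log_2\mathcal B(G)$ for every graph. Theorem 10 extends the exact theory to a class containing all forests and cycles.

We use the description of $\mathcal B(G)$ by a hyperplane arrangement. An invertible linear change of parameters replaces the inputs $0,1$ by $-1,1$, and we make this change throughout. The parameter space has dimension $D=|V|+|H|+|E|$. Let $L_u$ be the coordinate subspace belonging to $b_u$ and the edges at $u$, and put

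$$\Omega_u=\{(1,z):z\in\{\pm1\}^{d_u}\}\subset L_u,\qquad \Omega=\bigsqcup_u\Omega_u .$$

Then $\mathcal B(G)$ is the number of chambers cut out by the hyperplanes $x^\perp$, $x\in\Omega$. For $S\subseteq\Omega$ write $S_u=S\cap\Omega_u$.

Consider any totally ordered finite family of nonzero, pairwise nonparallel vectors. Call a subset $S$ *admissible* if no member $x$ of the family lies in the span of $\{y\in S:y<x\}$. Admissibility *modulo* a subspace $W$ is defined by adding $W$ to these spans. Admissible sets are the no-broken-circuit sets of the reversed order. By Zaslavsky's theorem and the broken-circuit theorem, they are as numerous as the chambers [16, 12]. They are linearly independent, and inserting or deleting the last vector of the family preserves admissibility. Hence, for every order,

$$\#\{\text{chambers}\}=2\,\#\{\text{admissible sets avoiding the last vector}\}. \tag{3}$$

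We also use the following result [15, Theorem 3].

**(X)** *For $1\le k\le d$, with probability $1-O(d^{-99})$, $k$ independent uniform vectors of $\{1\}\times\{\pm1\}^d$ are linearly independent and span no other vector of this set.*

Such a set is admissible for every order.

## 2 Counting on complete bipartite graphs

In this section and in Section 4, $G=K_{m,n}$ with $|H|=m\le n=|V|$. Thus $D=mn+m+n$. The letter $u$ denotes a hidden vertex, of degree $n$, and $v$ a visible vertex, of degree $m$. Put

$$P(t)=\sum_{k=0}^n\binom{2^n}{k}t^k,\qquad Q(t)=(1+t)^{2^m}-1+t .$$

**Theorem 1.** *As $m\to\infty$, uniformly in $n\ge m$,*

$$\mathcal B(K_{m,n})=(2+o(1))\,[t^{mn+m+n-1}]\,P(t)^mQ(t)^n. \tag{4}$$

Write $A_j=[t^j]P^mQ^n$ and $Q_k=[t^k]Q$. A *profile* is a vector of integers $0\le k_u\le n$ and $1\le k_v\le2^m$, with weight $\prod_u\binom{2^n}{k_u}\prod_vQ_{k_v}$. Then $A_j$ is the total weight of the profiles with sum $j$. Let $\mathcal F$ be the family of sets $S\subseteq\Omega$ for which

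$$k_u=|S_u|,\qquad k_v=\max(|S_v|,1)$$

is a profile with sum $D-1$. It has exactly $A_{D-1}$ members. We prove the upper bound now. The lower bound is proved in Section 4, by showing that almost all members of $\mathcal F$ are admissible for a suitable order.

*Proof of the upper bound.* Let the last vector $x_*$ belong to a hidden vertex, and let $S$ be admissible with $x_*\notin S$. The independent set $S\cup\{x_*\}$ vanishes in the bias coordinate of every $v$ with $S_v=\emptyset$. Therefore

$$\sum_u|S_u|+\sum_v\max(|S_v|,1)\le D-1 .$$

Also $|S_u|\le n+1$, and equality forces $S_u$ to contain the last vector of $\Omega_u$. So the generating polynomial of the possible sets $S_u$ is coefficientwise at most $(1+t)P$. By (3),

$$\mathcal B(K_{m,n})\le2\sum_{j\le D-1}[t^j](1+t)^mP^mQ^n .$$

We have $(k+1)Q_{k+1}\ge\frac12(2^m-k)Q_k$. Adding one to a visible entry of a profile, in all possible ways, gives $jA_j\ge\frac12(n2^m-D)A_{j-1}$ for $j\le D$. Thus $A_{j-1}\le\theta A_j$ with $\theta=O(m2^{-m})$, and

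$$\mathcal B(K_{m,n})\le 2A_{D-1}\frac{(1+\theta)^m}{1-\theta}=2A_{D-1}\big(1+O(m^22^{-m})\big).\qquad\square$$

For a uniform $S\in\mathcal F$ we also have

$$\mathbb P(k_u<n\text{ for some }u)\le2n^32^{m-n}. \tag{5}$$

Indeed, if $k_u<n$ then some $k_v\ge2$. Moving one unit from $v$ to $u$ multiplies the weight by at least $2^{n-m-1}/n$, and each profile arises in this way at most $mn$ times.

**Corollary 2.** *Let $n\to\infty$.*

*(a) If $0\le n-m\le(\frac12-\delta)\log_2n$ for a fixed $\delta>0$, then*
$$\mathcal B(K_{m,n})\sim2\binom{m2^n+n2^m}{mn+m+n-1}.$$

*(b) If $3\log_2n\le m\le n-4\log_2n$, then, with braces denoting a Stirling number of the second kind,*
$$\mathcal B(K_{m,n})\sim T(n)^m\,2^{m(m+n-2)+1}\,\frac{n!}{(m+n-1)!}\left\{{m+n-1\atop n}\right\}.$$

*Proof.* (a) Up to a factor at most $(1+2^{-m})^n$, $A_{D-1}$ counts the $(D-1)$-subsets of $\Omega$ with all $|S_v|\ge1$ and all $|S_u|\le n$. In a uniform $(D-1)$-subset, $|S_v|$ has mean at least $\sqrt n/3$ and $|S_u|$ has mean at most $n-n^{1/2+\delta}/3$. Chernoff's bounds for hypergeometric variables show that almost all subsets qualify.

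(b) By (5), $A_{D-1}\sim\binom{2^n}{n}^m[t^{m+n-1}]Q^n$. Replacing $Q$ by $\exp(2^mt)-1$ causes a relative error $O(n^22^{-m})$. Now use (2) and the exponential generating function of the Stirling numbers. □

Part (a) is asymptotically the number of chambers of $|\Omega|$ hyperplanes through the origin in general position. It gives $\log_2\big(\mathcal B(K_{n,n})/T(n)^n\big)=3n^2+O(n\log n)$. So the reverse map adds about $3n^2$ bits to a one-way count of about $n^3$ bits.

## 3 Threshold functions modulo a subspace

Shared weights force us to work in quotients of $L_u$, where (X) does not apply. This section provides a substitute.

For a real vector $c$, let $\rho(c)=\max_a\mathbb P(\langle c,\xi\rangle=a)$, where $\xi$ is a uniform sign vector. We use two standard facts [10, 6].

**(O)** *A vector with independent coordinates, each having atoms at most $p$, lies in a given $j$-dimensional subspace of $\mathbb R^q$ with probability at most $p^{q-j}$.*

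**(LO)** *If $c$ has $\sigma\ge1$ nonzero entries, then $\rho(c)\le\min(1/2,\sigma^{-1/2})$. If $\sigma\ge3$, then $\rho(c)\le3/8$.*

The next two lemmas adapt arguments of Kahn, Komlós and Szemerédi [9], which build on Halász [8]; see also [14, 3]. We include proofs of the forms needed here.

**Lemma 3.** *Reveal $N$ random homogeneous linear equations, one at a time, on a fixed space of dimension at most $d\le N$. Suppose that each vector of a fixed set $\mathcal C$ satisfies each equation with conditional probability at most $p$, given the past. Then $\mathcal C$ contains a common solution with probability at most $\binom Ndp^{N-d}$.*

*Proof.* The solution space shrinks at most $d$ times. So there are $N-d$ steps at which it meets $\mathcal C$ and does not shrink. At each such step, a solution in $\mathcal C$ selected beforehand satisfies the new equation. Take a union bound over the sets of steps. □

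A *shifted sign matrix* is the sum of a fixed real matrix and a matrix of independent uniform signs.

**Lemma 4.** *There are absolute constants $s_0,\eta,c_0>0$ with the following properties. Let $M$ be a $p\times q$ shifted sign matrix, with $p$ large and $p\le q\le5p$.*

*(a) The probability that the left kernel of $M$ is a line spanned by a vector with more than $s_0$ nonzero entries is at most $2^{-8p}+2^{-\eta p(q-p+1)/2}$.*

*(b) If $p=q$, then $M$ is singular with probability at most $2^{-c_0p}$.*

*Proof.* Put $N=2^{31}$ and $\mu=1/(8N^2)$. Let $\zeta$ have independent entries, equal to $0$ with probability $1-\mu$ and to a uniform sign otherwise. Put $\lambda(c)=\mathbb P(\langle c,\zeta\rangle=0)$. We first show that, for a suitable $s_0$,

$$\rho(c)\le2^{-30}\lambda(c)\quad\text{if $c$ has $\sigma>s_0$ nonzero entries.} \tag{6}$$

We may assume that $c$ is integral, by applying a $\mathbb Q$-linear map to $\mathbb Q$ that is injective on the possible values of $\langle c,\zeta\rangle$ and clearing denominators. On $\mathbb R/\mathbb Z$ let $\psi(\theta)=\sum_i\sin^2(\pi c_i\theta)$, and let $f(\tau)$ be the measure of $\{\psi\le\tau\}$. Fourier inversion gives

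$$\rho\le\int\prod_i|\cos\pi c_i\theta|\,d\theta\le\int e^{-\psi/2}=\int_0^\infty\tfrac12e^{-\tau/2}f(\tau)\,d\tau,$$

$$\lambda=\int\prod_i(1-2\mu\sin^2\pi c_i\theta)\,d\theta\ge\int e^{-\psi/(2N^2)}=\int_0^\infty\tfrac12e^{-\tau/2}f(N^2\tau)\,d\tau .$$

The function $\sqrt\psi$ is subadditive. Raikov's inequality $|A+B|\ge\min(1,|A|+|B|)$ for nonempty compact subsets of the circle [11] therefore gives $f(N^2\tau)\ge\min(1,Nf(\tau))$. The mean of $\psi$ is $\sigma/2$. Hence for $\tau<\sigma/(2N^2)$ we have $f(N^2\tau)<1$, and so $f(\tau)\le f(N^2\tau)/N$. For larger $\tau$, Markov's inequality gives $f(\tau)\le e^{\tau/4}\lambda$. Thus $\rho\le(1/N+2e^{-\sigma/(8N^2)})\lambda$, which proves (6).

(a) Choose $\eta>0$ with $2^{-\eta}>\sqrt{1-\mu}$. The event says that the columns span a hyperplane $c^\perp$, where $c$ has more than $s_0$ nonzero entries. Each column lies in a given $c^\perp$ with probability at most $\rho(c)$. Selecting $p-1$ spanning columns shows that the hyperplanes with $\rho(c)\le2^{-\eta p}$ contribute at most

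$$\binom q{p-1}2^{-\eta p(q-p+1)}\le2^{-\eta p(q-p+1)/2}.$$

Now fix $c$ with $\rho(c)>2^{-\eta p}$. Take $a=\lfloor p/2\rfloor$ independent copies $\zeta_1,\dots,\zeta_a$ of $\zeta$, independent of $M$. By (O), they are linearly independent vectors of $c^\perp$ with probability at least $(\lambda-(1-\mu)^{p/2})^a\ge(\lambda/2)^a$. If this happens and the columns span $c^\perp$, then some set $I$ of $p-1-a$ columns completes the $\zeta_i$ to a basis of $c^\perp$. The other columns, at least $a$ in number, also lie in $c^\perp$. Hence

$$\mathbb P(\text{the columns span }c^\perp)\le(2\rho/\lambda)^a\sum_I\mathbb P(\text{the $\zeta_i$ and the columns in $I$ span }c^\perp).$$

For fixed $I$, the events on the right are disjoint for different hyperplanes. By (6), the sum over these hyperplanes is at most $2^{-29a}2^q\le2^{-8p}$.

(b) Let row $i$ be the first row in the span of its predecessors. By (O), it is exponentially unlikely that $i\le p/2$, or that some row lies in the span of fewer than $s_0$ others. In the remaining case, apply (a) to the first $i$ rows and sum over $i$. □

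Put $s=2^{s_0}$. Call a subspace of $\mathbb R^{n+1}$ *spread* if each of its nonzero vectors takes more than $s$ distinct values.

**Proposition 5.** *Let $n/3\le k\le n$, and let $W\subset\mathbb R^{n+1}$ be spread with $\dim W\le n-k$. Order $\Sigma=\{1\}\times\{\pm1\}^n$ uniformly at random. Then $k$ independent uniform vectors of $\Sigma$ form an admissible set modulo $W$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and $W$.*

*Proof.* Let $x_1,x_2,\dots$ be independent and uniform in $\Sigma$, and put $F_i=\Sigma\cap(W+\langle x_1,\dots,x_i\rangle)$. Multiplying each $x_i$ by a random sign makes it a uniform sign vector and changes no span.

The quotient by $W$ has a basis consisting of $q\ge k+1$ coordinate vectors. Conditional on the other coordinates, the images of the $x_i$ in this basis form a shifted sign matrix. By Lemma 4(b),

$$\mathbb P(x_1,\dots,x_{k+1}\text{ are dependent modulo }W)\le2^{-c_0k}. \tag{7}$$

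*Step 1: stopping a bounded number of vectors early.* Fix an integer $r\ge16/\eta$ and put $p=k-r+1\ge n/4$. Suppose that $x_1,\dots,x_{p-1}$ are independent modulo $W$ and that $x_p$ is a further element of $F_{p-1}$. There is then a relation $\sum c_ix_i\in W$, unique up to scale.

By Lemma 4(a), the case of more than $s_0$ nonzero coefficients has probability at most $2^{1-2n}$. In the other case $\sum c_ix_i$ takes at most $s$ values, so it is zero. The relation then has at least three terms, since distinct vectors of $\Sigma$ are not parallel. By Lemma 3, (LO) and a union bound over supports, this case has probability at most $n^{O(1)}(3/8)^n$.

Multiplying these bounds by the $2^n$ possible values of $x_p$, and using (7), gives

$$\mathbb P\big(F_{k-r}\ne\{x_1,\dots,x_{k-r}\}\big)=o(1). \tag{8}$$

*Step 2: the last $r$ vectors.* Put $a_i=|F_i\setminus F_{i-1}|$ and $\Lambda=\log n$. We claim that, for $1\le i<k$ and $M\ge1$,

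$$\mathbb P(a_{i+1}>2\Lambda M)\le4\,\mathbb P(a_i>M)+O(1/\Lambda). \tag{9}$$

As in the proof of Beck's theorem [2], we count pairs of points on rich lines. The Szemerédi–Trotter theorem [13] says that $O(X^2/t^3+X/t)$ lines contain at least $t\ge2$ of $X$ given points. It holds in every real projective space, by generic projection to a plane.

Condition on $x_1,\dots,x_{i-1}$ and pass to the quotient by $W+\langle x_1,\dots,x_{i-1}\rangle$. The nonzero images of the $N=2^n$ vectors of $\Sigma$ give projective points with multiplicities. Call a point *light* if its multiplicity is at most $M$, and *heavy* otherwise. Let $\nu(\ell)$ be the total multiplicity of the light points on a line $\ell$.

Retain each light point independently, with probability equal to its multiplicity divided by $M$. By Chebyshev's inequality, a line with $\nu(\ell)\ge tM$ and $t\ge8$ retains at least $t/2$ points with probability at least $1/2$. Taking expectations in the incidence bound shows that there are $O(N^2/(M^2t^3)+N/(Mt))$ such lines. A dyadic summation gives

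$$\sum_{\ell:\ \Lambda M\le\nu(\ell)\le N/\Lambda}\nu(\ell)^2=O(N^2/\Lambda). \tag{10}$$

Outside the event in (7), $x_i$ and $x_{i+1}$ determine a line $\ell$. If $a_{i+1}>2\Lambda M$, then one of the following occurs.

- One of the two points is heavy. This has probability at most $2\,\mathbb P(a_i>M)$.
- Both are light and $\Lambda M\le\nu(\ell)\le N/\Lambda$. By (10), this has probability $O(1/\Lambda)$.
- $\nu(\ell)>N/\Lambda$. Then $x_{i+2}$ falls on $\ell$ with conditional probability above $1/\Lambda$. By (7), this case has probability at most $\Lambda2^{-c_0k}$.
- $\nu(\ell)<\Lambda M$. Given $x_i$ and $\ell$, the vector $x_{i+1}$ is uniform on the $a_{i+1}$ elements of $F_{i+1}\setminus F_i$, and more than half of them are heavy. So this case has probability at most $2\,\mathbb P(a_i>M)$.

This proves (9). By (8), $a_{k-r}\le1$ with probability $1-o(1)$. Applying (9) $r$ times gives $|F_k|\le k+r(2\log n)^r$ with probability $1-o(1)$.

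*Step 3: the order.* Let $S=\{x_1,\dots,x_k\}$ be independent modulo $W$. Each $x\in F_k\setminus S$ has a unique expression through $S$ modulo $W$. Suppose that one such expression uses at most $k/2$ vectors. Given $S$, the last $r$ sampled vectors avoid these with probability at least $3^{-r}$, and then the event in (8) occurs. Hence, with probability $1-o(1)$, every expression uses more than $k/2$ vectors.

Admissibility can then fail only if some $x\in F_k\setminus S$ comes after all the vectors in its expression. In a random order this has probability at most $2r(2\log n)^r/k=o(1)$. □

## 4 Typical profiles and the lower bound

Here *with high probability* means with probability $1-o(1)$ as $m\to\infty$, uniformly in $n\ge m$. Choose $S\in\mathcal F$ uniformly and put

$$j_v=k_v-1,\qquad \gamma_u=n+1-k_u\ge1,\qquad J=\sum_vj_v=\sum_u\gamma_u-1 .$$

Write $j^*=\max_vj_v$ and $\gamma^*=\max_u\gamma_u$.

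**Lemma 6.** *With high probability the profile has one of the following types.*

*I. $m\ge0.95n$, $\gamma^*\le0.55n$, $\frac12\log^3n\le j^*\le0.55m$, and every $j_v\ge(1-\log^{-1/3}n)j^*$.*

*II. $m\ge0.95n$, $\gamma^*\le n^{2/3}$, $j^*\le2\log^3n$, and at least $m/30$ of the $j_v$ are positive.*

*III. $m<0.95n$, $\gamma^*=1$, and $j^*\le\log m$.*

*Proof.* Suppose first that $m<0.95n$. By (5) we may condition on $\gamma^*=1$. Then $J=m-1$, so at least $n/20$ of the $j_v$ vanish. Fix $v$. If $j_v=i\ge1$, moving one unit from $v$ to one of these vertices multiplies the weight by $Q_iQ_2/(Q_{i+1}Q_1)\ge i/3$. Each resulting profile arises at most $m$ times. Therefore

$$\mathbb P(j_v=i)\le\frac{60m}{ni}\,\mathbb P(j_v=i-1),\qquad\text{so}\qquad\sum_v\mathbb P(j_v=i)\le\frac{m\,60^i}{i!}.$$

The sum of this bound over $i>\log m$ tends to zero.

Now let $m\ge0.95n$. Replacing $\binom{2^n}k$ by $2^{nk}/k!$ and $Q_k$ by $2^{mk}/k!$ changes each weight by a factor $1+o(1)$. The resulting law is that of independent truncated Poisson variables conditioned to have sum $D-1$. The visible variables have parameter $\mu$ and range $[1,D]$. The hidden ones have parameter $2^{n-m}\mu$ and range $[0,n]$. Here $\mu>0$ is arbitrary.

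The unconditioned sum is log-concave, so we can choose $\mu$ to make $D-1$ a mode. The conditioning event then has probability at least $n^{-4}$, and events of probability $n^{-\omega(1)}$ may be ignored.

A truncated Poisson variable with mode $\kappa$ equals $\kappa\pm i$ with probability at most $2\exp\big(-i(i-1)/(2\kappa+2i)\big)$, as one sees from ratios of successive probabilities. So all our variables lie within $\sqrt\kappa\log n+\log^2n$ of their modes. The visible and hidden modes thus satisfy

$$n\kappa_V+m\kappa_H=mn+o(n^2),\qquad \kappa_H\ge\min(n,\kappa_V-1),$$

the second relation holding because the hidden parameter is at least $\mu$. It follows that $\kappa_V\le mn/(m+n)+o(n)$ and $\kappa_H\ge mn/(m+n)-o(n)$. Hence $j^*\le0.55m$ and $\gamma^*\le0.55n$.

If $\kappa_V\ge\log^3n$, we have type I. Otherwise $j^*\le2\log^3n$, the average of the $\gamma_u$ is $O(\log^3n)$, and concentration gives $\gamma^*\le n^{2/3}$. Moreover $\mu\ge1/10$. If not, the unconditioned $J$ would be stochastically dominated by a Poisson variable of mean $n/10$, whereas the conditioning event implies $J\ge m-1$. Thus the unconditioned $j_v$ are positive independently, each with probability at least $1/21$. Chernoff's bound gives type II. □

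Fix a profile of one of these types. Then every $k_u\ge n/3$, every $k_v\le m$, $J\le m^2$, and at most $2m$ of the $j_v$ are positive. At these visible vertices and at all hidden vertices we may sample the vectors independently, since a repetition has probability $o(1)$. We multiply the hidden vectors by random signs, so that they are uniform in $\{\pm1\}^{n+1}$.

Subtract the first sampled vector at $v$ from the others and omit the zero bias coordinate. This gives a $j_v\times m$ matrix $Z_v$, with columns indexed by $H$ or equivalently by the edges at $v$. Given the first vector, its entries are independent and each takes two equally likely values. Let $R_v$ be its row space, and put

$$R=\bigoplus_vR_v\subset\bigoplus_{u\in H}L_u .$$

Thus $R$ consists of the combinations of visible vectors whose bias coordinates vanish.

Put $\varepsilon=1/200$. We consider the functions $g:H\to\mathbb Z_{\ge0}\cup\{\infty\}$ obtained from $\gamma$ in one of three ways.

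- **(A)** Lower one value by $1$.
- **(B)** In types I and II only: lower one value to $0$ and raise two others to $\infty$.
- **(C)** In types I and II only: lower at most $\varepsilon m$ values by $1$ and raise another one to $\infty$.

**Lemma 7.** *With high probability the matrices $Z_v$ have the following properties.*

*(a) Every nonzero vector of every $R_v$ has more than $2\varepsilon m$ nonzero entries.*

*(b) For each $g$ as above, one can select $n+1-g_u$ coordinate vectors of $L_u$, for every $u$ with $g_u<\infty$, so that all the selected vectors are independent modulo $R$.*

*Proof.* For $I\subseteq H$, let $\operatorname{rk}(I)$ be the sum over $v$ of the ranks of the submatrices of $Z_v$ with columns in $I$. Reveal the $J$ rows successively. By (O), each fails to increase $\operatorname{rk}(I)$ with conditional probability at most $2^{j^*-|I|}$.

There are at most $2^{0.15m}$ sets with $|I|\ge(1-2\varepsilon)m$, and $j^*\le0.55m$. So with high probability $\operatorname{rk}(I)=J$ for all of them, which proves (a).

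Put $h_0=j^*+\log^2m$. For $|I|\ge h_0$, the probability of more than $\varepsilon m$ failures is at most $(J2^{-\log^2m})^{\varepsilon m}=o(2^{-m})$. So with high probability $\operatorname{rk}(I)\ge J-\varepsilon m$ for all such $I$.

For (b), we seek $J$ edges that form a column basis of every $Z_v$ and include at most $g_u$ edges at each $u$. A vector of $R$ vanishing on these edges is zero, so the remaining coordinate vectors are independent modulo $R$. By Edmonds' matroid intersection theorem [5], applied to the direct sum of the column matroids and a partition matroid, such edges exist if

$$\operatorname{rk}(I)\ge J-\sum_{u\notin I}g_u\qquad\text{for every }I\subseteq H. \tag{11}$$

This is clear for $I=\emptyset$. For $|I|\ge h_0$ it follows from the two estimates above, since $g$ vanishes at no more than $\varepsilon m$ vertices.

Let $1\le h=|I|<h_0$. The right side of (11) is at most $\gamma^*h$ in case (A) and at most $\gamma^*h+\varepsilon m$ in case (C). In case (B) it is at most $\gamma^*(h+1)$, and it is $-\infty$ unless $h\ge2$.

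Each $v$ with $j_v>0$ contributes to $\operatorname{rk}(\{u\})$ independently, with probability at least $1/2$. By Chernoff's bound, with high probability every nonempty $I$ has $\operatorname{rk}(I)\ge m/100$ in type II, and $\operatorname{rk}(I)\ge m/(4\log m)$ in type III. This proves (11) for these types.

In type I, reveal each $j_v\times h$ submatrix by rows if $j_v\le h$, and by columns otherwise. By (O), the $i$th vector increases the rank with conditional probability at least $1-2^{i-1-\max(h,j_v)}$. So $\operatorname{rk}(I)$ stochastically dominates a sum of independent Bernoulli variables with mean at least

$$\sum_v\big(\min(h,j_v)-2^{-|h-j_v|}\big)=(1-o(1))nh .$$

Here we used $h<h_0=(1+o(1))j_v$ and $j_v\to\infty$. Chernoff's bound, summed over the at most $m^h$ sets of each size $h$, gives $\operatorname{rk}(I)\ge0.9nh$ for all these $I$ with high probability. Since $\gamma^*\le0.55n$, this proves (11). □

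From now on, fix matrices $Z_v$ with these properties and a selection of coordinate vectors for each $g$.

We can replace $k_u$ of the selected vectors in $L_u$ by the sampled vectors at $u$. To see this, take a linear map to $\mathbb R^{k_u}$ that kills $R$ and all the other current vectors, and sends these $k_u$ coordinate vectors to the standard basis. Conditional on their other coordinates, the images of the samples form a square shifted sign matrix. By Lemma 4(b), independence modulo $R$ survives with probability at least $1-2^{-c_0n/3}$. This *replacement* can be made successively at any prescribed set of vertices with $g_u<\infty$.

Order the hidden vertices, and define

$$W_u=L_u\cap\Big(R+\sum_{u'\ne u}\langle S_{u'}\rangle\Big),\qquad W_u^<=L_u\cap\Big(R+\sum_{u'<u}\langle S_{u'}\rangle\Big).$$

**Lemma 8.** *With high probability, $\dim W_u\le n-k_u$ for every hidden $u$. In types I and II, with high probability $W_u$ is spread for each of the last two hidden vertices, and $W_u^<=0$ for all the others.*

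*Proof.* Use (A), lowering the value at $u$, and make the replacement at all other vertices. Then $W_u$ meets the span of $k_u+1$ coordinate vectors of $L_u$ trivially, which gives the dimension bound. Next use (B), with value $0$ at $u$ and $\infty$ at the last two vertices. Replacement at the vertices before $u$ gives $W_u^<=0$. The total failure probability is $O(m^22^{-c_0n/3})$.

It remains to prove spreadness. Recall that $m\ge0.95n$, and let $K$ be a large constant. For $Y\in R$, write $Y_u$ for its component in $L_u$. Call $u$ *dense* for $Y$ if $Y_u$ is not a linear combination of $K$ of the sampled vectors at $u$.

*Step 1: with high probability every nonzero $Y\in R$ has more than $\varepsilon m$ dense vertices.* Suppose that the set $U$ of dense vertices has size at most $\varepsilon m$. By Lemma 7(a), there is a set $I$ of $\lfloor\varepsilon m\rfloor$ vertices outside $U$ at which $Y_u\ne0$. Fix $U$, $I$, and the indices of the $K$ samples used at each $u\notin U$. There are at most $3^mn^{Km}$ choices.

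Regard the coefficient vectors $c_u\in\mathbb R^K$, $u\notin U$, as unknowns, with $c_u\ne0$ on $I$. For $u\notin U$ we have $Y_{uv}=\langle c_u,\xi_{uv}\rangle$, where the $\xi_{uv}$ are independent uniform sign vectors. No nonzero vector of $R_v$ is supported on $U\cup I$. So for $u\in I$, the entry $Y_{uv}$ is a fixed linear function of the entries $Y_{u'v}$ with $u'\notin U\cup I$.

Condition on the samples outside $I$. We obtain $n|I|$ equations in at most $Km$ unknowns, each involving a new vector $\xi_{uv}$. Lemma 3 with $p=1/2$ bounds the probability of a solution by $2^{-\varepsilon mn+O(n\log n)}$. The union bound completes this step.

*Step 2: excluding vectors with few values.* Fix one of the last two vertices $u$. Partition $H\setminus\{u\}$ into at most $2/\varepsilon$ groups of size at most $\varepsilon m$. For each group $\Gamma$ use (C), lowering the values on $\Gamma$ and raising the value at $u$. Make the replacement at all $u'\ne u$.

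One selected coordinate $\iota(u')$, fixed before the hidden samples are drawn, is left over at each $u'\in\Gamma$. Write $x_{u',i}$ for the samples. With high probability, for every group, the map

$$\Phi(Y,c)=Y-\sum_{u'\ne u}\sum_ic_{u',i}\,x_{u',i}\qquad(Y\in R)$$

is injective even after the coordinates $\iota(u')$, $u'\in\Gamma$, are deleted. For a given $\Gamma$, this event does not depend on the sampled entries in the deleted coordinates.

Suppose that $0\ne y\in W_u$ takes at most $s$ values. Then $y$ lies in one of at most $s^{n+1}$ subspaces $\Pi\subset L_u$ of dimension at most $s$, given by partitions of the coordinates. Write $y=\Phi(Y,c)$. Then $Y_u=y\ne0$, and $Y_{u'}=\sum_ic_{u',i}x_{u',i}$ for $u'\ne u$. By Step 1, some group $\Gamma$ contains a set $U$ of $\tau=\lceil\varepsilon^2m/3\rceil$ vertices at which $c_{u'}$ has more than $K$ nonzero entries.

Fix $\Pi$ and $U$, and hence $\Gamma$. Condition on all entries outside the deleted coordinates, assuming the injectivity above. The triples $(y,Y,c)$ with $y\in\Pi$ that satisfy $y=\Phi(Y,c)$ in the undeleted coordinates form a space of dimension at most $s$. The coordinate $\iota(u')$, for $u'\in U$, imposes the further equation $Y_{\iota(u')}=\langle c_{u'},\xi_{u'}\rangle$, with a new uniform sign vector $\xi_{u'}$. By (LO), Lemma 3 and a union bound, the total probability is at most

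$$s^{n+1}2^m\tau^sK^{-(\tau-s)/2}.$$

This tends to zero if $K$ is large enough. □

*Proof of the lower bound in Theorem 1.* Order $\Omega$ in blocks: first the visible sets $\Omega_v$, then the hidden sets $\Omega_u$ in the chosen order. Within each block use an independent uniform order. The visible blocks occupy disjoint coordinates. Hence $S$ is admissible exactly when each $S_v$ is admissible in $\Omega_v$ and each $S_u$ is admissible in $\Omega_u$ modulo $W_u^<$.

The visible condition is automatic when $k_v=1$. By (X), it fails at one of the other visible vertices with probability $O(m^{-98})$. Again by (X), the condition fails at a hidden vertex with $W_u^<=0$ with total probability $O(n^{-98})$.

By Lemma 8, with high probability this covers every hidden vertex in type III, and all but the last two in types I and II. For each of these two, $W_u^<\subseteq W_u$ is spread and has dimension at most $n-k_u$ with high probability. It is independent of $S_u$ and of the order of $\Omega_u$, so Proposition 5 applies. Finally, the last vector belongs to $S$ with probability at most $n2^{-n}$.

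Thus, for some order, $(1-o(1))A_{D-1}$ members of $\mathcal F$ are admissible and avoid the last vector. Equation (3) completes the proof. □

## 5 A degree formula for every graph

For an edge $e=uv$, put $\Delta_e=\max(d_u,d_v)$.

**Theorem 9.** *For every $G$, with an absolute implied constant,*

$$\log_2\mathcal B(G)=\sum_{e\in E}(\Delta_e-\log_2\Delta_e)+O(|V|+|H|+|E|). \tag{12}$$

*Proof.* An isolated vertex contributes a factor $2$, so assume there are none. Put $\phi(d)=2^d/d$, which is nondecreasing on the positive integers.

An admissible set $S$ is independent. A nonzero term in a maximal minor assigns distinct coordinates to its vectors, with those of $S_u$ sent into $L_u$. Hence the edges can be assigned to endpoints so that $|S_u|\le1+o_u$, where $o_u$ is the number of edges assigned to $u$. For $d=d_u$, the number of choices of $S_u$ is at most

$$\sum_{k\le1+o_u}\frac{2^{dk}}{k!}=\sum_{k\le1+o_u}\phi(d)^k\frac{d^k}{k!}\le(2e)^d\phi(d)^{o_u}.$$

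Multiplying over the vertices and summing over the $2^{|E|}$ assignments proves the upper bound.

For the lower bound, process the vertices in order of nonincreasing degree. At $u$, choose the bias and the weights of the $k$ edges to later vertices. The vector $\omega$ of the other $d-k$ weights at $u$ is already fixed. Chambers are open, so we may keep all chosen weights linearly independent over $\mathbb Q$.

The available functions $f_u$ correspond to the chambers of an affine arrangement in $\mathbb R^{k+1}$. Write $z=(z',z'')$ according to the free and fixed weights. Homogenizing gives the vectors $(1,z',\langle\omega,z''\rangle)$, followed by the last vector $(0,\dots,0,1)$. By (3), the affine chambers are as numerous as the admissible sets avoiding this last vector.

For $k\ge1$, sample $k$ independent uniform vectors of $\Omega_u$. By (O), applied after attaching random signs, their projections $(1,z')$ are independent with probability at least $1/2$. By (X), with probability $1-O(d^{-99})$ they span no other vector of $\Omega_u$.

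If both events occur, their images are admissible. Indeed, the last vector is outside their span. An expression for any other image has rational coefficients, because it is determined by the projections. By the choice of $\omega$, the same expression would hold in $\Omega_u$, which is impossible.

For large $d$ there are therefore at least $2^{dk}/(4\,k!)\ge\phi(d)^k/4$ available functions. For all $d$ and $k$ there are at least $c\,\phi(d)^k$, with $c>0$ absolute. Later choices do not change $f_u$, so these numbers multiply. Each edge is counted at an endpoint of larger degree, which proves the lower bound. □

## 6 Exact realization and counting with cycles

A threshold function is monotone in each input, with a unique *direction* on each input that is *essential*, meaning that the function depends on it. Call a tuple of threshold functions *compatible* if the two directions agree on each edge essential at both ends.

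Let $C(f)$ be the set of vectors $(|w_e|)$ arising from tie-free representations of $f$ with no zero weight. With inputs $\pm1$, reversing the weight of an inessential input does not change $f$. So these signs may be prescribed arbitrarily, and $C(f)$ is a nonempty open convex cone defined by finitely many rational inequalities. The ratio of two given coordinates on $C(f)$ ranges over an interval $(\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$.

The *bridgeless components* of $G$ are the components left after all bridges are deleted. The *cycle rank* of a component is its number of edges minus its number of vertices plus one.

**Theorem 10.** *(a) Suppose that the cycles of $G$ are pairwise vertex-disjoint. Orient each cycle. For $u$ on a cycle, let $(\alpha_u,\beta_u)$ be the range on $C(f_u)$ of the outgoing magnitude divided by the incoming one. A tuple of threshold functions is realizable if and only if it is compatible and every cycle $Z$ satisfies*

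$$\prod_{u\in Z}\alpha_u<1<\prod_{u\in Z}\beta_u. \tag{13}$$

*(b) For fixed $\Delta$ and $r$, $\mathcal B(G)$ can be computed exactly in polynomial time on graphs of maximum degree at most $\Delta$ whose bridgeless components have cycle rank at most $r$.*

*Proof.* A small perturbation makes all weights nonzero. Hence a tuple is realizable exactly when it is compatible and there are positive edge magnitudes whose restriction to each $u$ lies in $C(f_u)$.

We may allow a bridge to have different magnitudes at its two ends. The bridgeless components are joined in a forest, and multiplying each component by a positive number restores equality along the bridges. This is the rescaling of [7, Theorem 1]. The magnitude problem therefore splits over the components. A single vertex imposes no condition. On a cycle we need one ratio from each interval, with product one. This proves (a).

For (b), root the forest of components and work upward. At its end in a component, the parent bridge is inessential, increasing or decreasing. For each of these three states, count the realizable tuples on the component and its descendants. Given these counts for the children, each choice of $f_u$ receives an integer weight, its number of compatible extensions below $u$. For a one-vertex component, add these weights.

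In any other component, mark the vertices with at least three edges inside it. Also mark the end of the parent bridge, or one arbitrary vertex if the component is a root. There are $O(r)$ marked vertices, joined by $O(r)$ paths, possibly closed.

The interior of a path constrains only the ratio of the magnitudes of its two end edges, which must lie in the product of the local intervals. The endpoints of the local intervals come from a finite subset of $\mathbb Q\cup\{\infty\}$ depending only on $\Delta$. Their products therefore take polynomially many values. One pass along the path tabulates the total weight of the compatible interior choices, indexed by the product interval and the states on the two end edges.

There are polynomially many combinations of table entries and functions at the marked vertices. For each, test compatibility and a system of strict rational linear inequalities in a bounded number of magnitudes. Add the weights of those that pass, according to the state of the parent bridge. Finally multiply the totals at the roots. All numbers have polynomially many bits. □

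## 7 Checks and limitations

On a forest, Theorem 10(a) is [7, Theorem 1]. On a cycle of length $n$, the only local intervals are $(0,\infty)$, $(0,1)$ and $(1,\infty)$. Condition (13) fails exactly when all of them equal $(0,1)$ or all equal $(1,\infty)$. These are the $2^{n+1}$ tuples removed in [7, Theorem 5].

Stars lie outside the range of Theorem 1 but provide a consistency check. For $m=1$ we have $Q=3t+t^2$, and

$$2A_{D-1}=\sum_{k=0}^n\binom nk3^k\cdot2\binom{2^n}k .$$

The exact count is $\sum_k\binom nk3^kT(k)$ [7, Corollary 3]. By (2), both sums are asymptotic to $3^nT(n)$.

Theorem 1 requires both layers to grow, and its proof gives no useful error bound at small sizes. The error in (12) is as large as the main term on graphs of bounded degree. The exponent of the running time in Theorem 10(b) depends on $\Delta$ and $r$. We do not obtain an exact closed formula for general graphs.

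Statements (2) and (X) are quoted from the preprint [15]. They are used in Theorem 1, Corollary 2 and Theorem 9. For $m=n$, every entry of a typical profile is $(\frac12+o(1))n$, so Odlyzko's theorem [10] and (O) can replace (X). The formula for $\mathcal B(K_{n,n})$ therefore does not depend on that preprint. No proof in this paper relies on computation.
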